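# Online Kernel Learning with a Support Set of Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Projectron algorithm with threshold $\eta$ has a Perceptron-like mistake bound against every hypothesis of norm below $1/\eta$, and on a compact domain its support set is finite. Fixed-budget algorithms compete with the same hypotheses using order $1/\eta^2$ instances. We determine, up to a universal constant and for every bounded kernel on every domain, how many instances are needed. The answer is the fat-shattering dimension $d_\eta$ of the unit ball of the kernel space. We give a deterministic algorithm that knows neither the domain nor the horizon and stores $O(d_\eta+1)$ instances, with no logarithmic factor and no assumption on eigenvalue decay. Its mistake bound has the same coefficient on the competitor's loss as the Projectron analysis. On compact domains the whole bound is within a factor $1+o(1)$ of the Projectron bound as $\eta\to0$. Conversely, a learner that predicts with expansions on at most $d_\eta/22$ past instances can be forced to err at a linear rate, even if it is randomized. For Sobolev kernels the new support set is polynomially smaller than both earlier ones.

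## 1 Introduction

The kernel Perceptron keeps every instance on which it errs, so on noisy data its memory grows without limit. Two families of algorithms prevent this while retaining a mistake bound.

The first family fixes a budget $B$ and removes instances when it is reached. It includes the Forgetron [Dekel et al., 2008], the Randomized Budget Perceptron [Cavallanti et al., 2007] and Ahpatron [Liao et al., 2024]. The last of these competes deterministically with hypotheses of norm up to $\sqrt B/4$. The order $\sqrt B$ is optimal for orthonormal instances [Dekel et al., 2008], but these guarantees stay at that order however smooth the kernel is.

The second family uses the geometry of the data. The Projectron [Orabona et al., 2009] stores a misclassified instance only if it is farther than $\eta$ from the span of the stored ones, a test due to Engel et al. [2004]. It competes with all hypotheses of norm below $1/\eta$, and its support set is bounded by a packing number. Koppel et al. [2019] prove a similar packing bound for a pruned gradient method. Sun et al. [2012] and Li and Liao [2023] bound the size of the Projectron's dictionary under eigenvalue decay assumptions, for i.i.d. and arbitrary sequences respectively. For curved losses, Calandriello et al. [2017] and Jézéquel et al. [2019] sample dictionaries whose size is an effective dimension times logarithms of the horizon.

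Neither the budget $1/\eta^2$ nor the Projectron's test gives the right size in general. For the kernel $\min(x,x')$ on $[0,1]$ both lead to order $1/\eta^2$ instances, and we show that order $1/\eta$ suffices. Our approach is to collect projection errors in a buffer and to predict in a way that makes them cancel before they are discarded. This permits a much coarser dictionary. We also prune the dictionary, which removes a remaining logarithmic factor.

The contributions of the paper are (1) an algorithm, the *Buffered Projectron*, whose support set is at most a constant times the fat-shattering dimension of the observed instances, plus a constant; (2) a mistake bound that matches that of the Projectron up to a factor $1+\varepsilon$ on the square-root term, and matches it exactly at the price of one logarithm in the support size; (3) a variant that predicts with a single kernel expansion; and (4) a matching lower bound at the same scale $\eta$, for every kernel and domain.

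Section 2 fixes the setting. Section 3 presents and analyzes the algorithm, and Section 4 gives the variant. Section 5 proves the lower bound, Section 6 works out examples, and Section 7 discusses what remains open.

## 2 Problem Setting and the Projectron Bound

Let $k$ be a positive semidefinite kernel on a set $\mathcal X$, with $k(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H$. Write $\phi_x=k(x,\cdot)$. For a finite set $Q\subseteq\mathcal X$, let $K_Q$ be its Gram matrix and let $\Phi_Qc=\sum_{x\in Q}c_x\phi_x$. We denote the $q$-th largest eigenvalue of $K$ by $\sigma_q(K)$, and set $\operatorname{sign}(0)=+1$.

On round $t$ the learner sees $x_t$, predicts a label, and then sees $y_t\in\{-1,+1\}$. Let $M$ be its number of mistakes in $T$ rounds. The cumulative hinge loss of a competitor $g\in\mathcal H$ is
$$D_1=\sum_{t=1}^T\max\{0,1-y_tg(x_t)\}.$$

Orabona et al. [2009] prove that the Projectron's support set is finite when $k$ is continuous and $\mathcal X$ is compact. Their mistake analysis establishes
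$$M\le D_1+\|g\|\big(\sqrt M+\eta M\big),\tag{1}$$
and hence, for $\|g\|<1/\eta$,
$$M\le\frac{\big(\|g\|+\sqrt{\|g\|^2+4D_1}\big)^2}{4(1-\eta\|g\|)^2}.\tag{2}$$

Call a finite set $Q$ *$\eta$-shattered* if for every $y\in\{-1,+1\}^Q$ there is a $g$ with $\|g\|<1/\eta$ and $y_xg(x)\ge1$ for all $x\in Q$. For $X\subseteq\mathcal X$, let $d_\eta(X)$ be the largest size of an $\eta$-shattered subset of $X$. This is the fat-shattering dimension of the unit ball of $\mathcal H$ on $X$, taken around zero and with margin strictly above $\eta$.

## 3 The Buffered Projectron Algorithm

We first derive the algorithm, then explain how its steps are carried out, and finally bound its support set and its mistakes.

### 3.1 Definition and Derivation

The term $\eta M$ in (1) pays for discarding one residual of norm at most $\eta$ per mistake. Suppose instead that we collect $N$ residuals of norm at most $\delta$ and discard their sum. If their signs are balanced, the sum has norm about $\delta\sqrt N$, so we can afford $\delta\approx\eta\sqrt N$. Balance can be enforced, because on a mistake the label is the opposite of our own prediction.

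The algorithm has parameters $0<\eta\le1$ and $0\le\varepsilon\le1$. It keeps a *capacity* $N$, a counter $\mu$, and three collections of instances:

- a *dictionary* $S$, with coefficients $\alpha\in\mathbb R^S$;
- a *buffer* $Z$, which is a list, with a function $R$ in the span of $\{\phi_x:x\in S\cup Z\}$;
- an *archive* $A$, with coefficients $\beta\in\mathbb R^A$.

The support set is $S\cup Z\cup A$. The following quantities always refer to the current state:
$$f=\Phi_A\beta+\Phi_S\alpha+R,\qquad \delta=\frac{\eta\sqrt N}{3},\qquad a=\frac{3\sqrt\mu}{\eta N},\qquad
\lambda=\begin{cases}256\sqrt\delta&\text{if }256\sqrt\delta\le\varepsilon,\\0&\text{otherwise.}\end{cases}$$

We replace the Projectron's orthogonal projection by a regularized one. Let
$$\tau(x)=\min_{c\in\mathbb R^S}\Big(\|c\|^2+\delta^{-2}\|\phi_x-\Phi_Sc\|^2\Big).\tag{3}$$
Let $c(x)$ be the minimizer and let $r(x)=\phi_x-\Phi_Sc(x)$. We call $x$ *covered* if $\tau(x)\le1$ and *novel* otherwise, and we write $\chi_{S,\delta}$ for the indicator of the covered instances. A covered instance has $\|c(x)\|\le1$ and $\|r(x)\|\le\delta$. Every member of $S$ is covered. The prediction is the sign of
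$$F(x)=f(x)+\chi_{S,\delta}(x)\Big(\lambda\langle\alpha,c(x)\rangle+a\langle R,r(x)\rangle\Big).\tag{4}$$
The last term balances the residuals. The middle term keeps $\alpha$ small, so that the dictionary can later be changed cheaply. Finally, let $V(S)=\det(I+\delta^{-2}K_S)$, with $V(\emptyset)=1$. The algorithm is shown in Figure 1.

---

**Initialize:** $N=\mu=8$; $S$, $Z$, $A$ empty; $R=0$.

**For** $t=1,2,\dots$: predict $\operatorname{sign}F(x_t)$ and receive $y_t$. On a mistake, do the following.

1. *Update.* If $x_t$ is covered, add $y_tc(x_t)$ to $\alpha$, add $y_tr(x_t)$ to $R$, and append $x_t$ to $Z$. If $x_t$ is novel, insert it in $S$ with coefficient $y_t$.
2. If $|S|<N$ and $|Z|<N$, go to the next round.
3. *Flush.* Set $R=0$, empty $Z$, and rescale.
4. If $|S|=N$:
   - *Transfer.* Set $A\leftarrow A\cup S$, $\beta\leftarrow\beta+\alpha$ (padding with zeros), and $\alpha\leftarrow0$.
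   - *Prune*, if $\lambda>0$ and $\sigma_{N/8+1}(K_A)\le\delta^2/16$. Replace $\beta$ by the vector $\beta'$ of Lemma 1, remove from $A$ the instances with zero coefficient, and rescale. Then delete $N/2$ instances from $S$, one at a time, each time leaving $V(S)$ as large as possible.
   - *Grow*, otherwise. Set $N\leftarrow2N$.
5. Set $\mu\leftarrow\mu+N$.

**Figure 1:** The Buffered Projectron. To *rescale* means: if the preceding operation increased $\|f\|$, multiply $\alpha$ and $\beta$ by the common factor in $[0,1)$ that restores its previous value.

---

Several ingredients are borrowed. The quantity (3) is a form of the ridge leverage score [Alaoui and Mahoney, 2015, Calandriello et al., 2017]. Thresholding such scores and counting insertions with a determinant appears in Woodruff and Yasuda [2022], and greedy column deletion in Avron and Boutsidis [2013]. Removing instances in batches and then restoring the norm is done in Ahpatron.

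### 3.2 Practical Considerations

With $\mathbf k_x=(k(x',x))_{x'\in S}$, solving (3) gives
$$c(x)=(K_S+\delta^2I)^{-1}\mathbf k_x,\qquad \tau(x)=\delta^{-2}\big(k(x,x)-\mathbf k_x^Tc(x)\big).\tag{5}$$
By the Schur complement formula, for $x\notin S$,
$$V(S\cup\{x\})=(1+\tau(x))\,V(S).\tag{6}$$

The inverse in (5) can be updated incrementally, as in the Projectron. Apart from step 4, a round therefore takes $O(N)$ kernel evaluations and $O(N^2)$ operations. Step 4 is linear algebra on matrices of order at most $2N$, and it runs at most once per $N/2$ mistakes.

Pruning uses the following lemma, which is proved constructively in the appendix. It is in the spirit of Makovoz [1996] and of kernel recombination [Hayakawa et al., 2022].

**Lemma 1** *Let $N$ be a positive multiple of $8$, let $\sigma_{N/8+1}(K_A)\le\delta^2/16$, and let $\beta\in\mathbb R^A$. There is a $\beta'\in\mathbb R^A$ with at most $N$ nonzero entries such that*
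$$\|\beta'\|_1=\|\beta\|_1,\qquad\|\Phi_A(\beta'-\beta)\|\le\frac{\delta\|\beta\|_1}{2\sqrt N}.$$

By induction, each of $S$, $Z$ and $A$ has at most $N$ members between rounds. A transfer introduces no new instance, so the support set never has more than $3N$ members.

### 3.3 Analysis

Flushes divide the run into *epochs*, and transfers divide it into *phases*. The next epoch or phase begins after step 5. Thus $\mu$ is the sum of the capacities of all epochs begun so far. A phase of capacity $N$ begins with $|S|\le N/2$, so a completed phase contains at least $N/2$ insertions. By (6), each insertion more than doubles $V(S)$.

We start with the size of the support set. Logarithms are in base 2 unless marked, and $1/0=\infty$.

**Theorem 1** *There is a universal constant $C$ with the following property. For any sequence $(x_1,y_1),\dots,(x_T,y_T)$, with $d=d_\eta(\{x_1,\dots,x_T\})$, the support set of the Buffered Projectron never has more than*
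$$C\,(d+1)\,\log\Big(2+\min\Big\{\frac1\varepsilon,\frac1{\eta^2(d+1)}\Big\}\Big)$$
*members. In particular, its size is $O(d+1)$ for any fixed $\varepsilon>0$. For every $\varepsilon$, its size is also at most $132/\eta^2$.*

The link to shattering is the next lemma, also proved in the appendix. It combines restricted invertibility with the fact that a Gram matrix with a large least eigenvalue is shattered [Sabato et al., 2013]. Mendelson and Schechtman [2004] estimate shattering dimensions with related tools.

**Lemma 2** *Let $Q$ be a finite set with $d_\eta(Q)\le d$, and let $n=4(d+1)$. Then $\sigma_q(K_Q)\le\eta^2|Q|\,n/q$ for $n\le q\le|Q|$.*

**Proof of Theorem 1** We show that three times the final capacity obeys the stated bounds. This is clear if the capacity stays at $8$. Otherwise, consider the state just before the last growth step, so that the final capacity is $2N$. In this state $|S|=N$, $|A|\le2N$ and
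$$V(S)>2^{N/2}.\tag{7}$$

Hadamard's inequality gives $V(S)\le(1+\delta^{-2})^N$. Hence $\delta^2<1+\sqrt2$, which gives $N<22/\eta^2$. This proves the last claim.

Let $n=4(d+1)$ and $m=54n$. The remaining claims are clear if $N\le m$, so assume $N>m$. For $q>m$, Lemma 2 gives $\sigma_q(K_S)/\delta^2\le9n/q\le1/6$. The $m$ largest eigenvalues sum to at most $N$. By the AM–GM inequality and $7/6<2^{1/4}$,
$$V(S)\le\Big(1+\frac N{m\delta^2}\Big)^m2^{N/4}.$$
Together with (7), and writing $z=N/m$, this yields
$$z\le4\log(1+z\delta^{-2}).\tag{8}$$
Since $z\delta^{-2}=1/(24\eta^2(d+1))$, we obtain the bound with the second entry of the minimum.

For the first entry, let $\varepsilon>0$. The algorithm grew for one of two reasons.

If $\lambda=0$, then $\delta^{-2}<2^b$ with $b=32+4\log(1/\varepsilon)$. So (8) gives $z/4\le b+\log(1+z)$. Since $\log(1+z)\le z/8$ for $z\ge48$, we get $z\le8b$, that is, $N\le8bm$.

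Otherwise the eigenvalue test failed. Since $N/8+1\ge n$, Lemma 2 applies to $A$ and gives
$$\frac{\eta^2N}{144}=\frac{\delta^2}{16}<\sigma_{N/8+1}(K_A)\le16\eta^2n.$$
Hence $N<2304n$. ∎

Before bounding the mistakes, we show that pruning is rare, however long the sequence is.

**Lemma 3** *At any one value of the capacity, the algorithm prunes at most $\log_{4/3}(1+\delta^{-2})$ times.*

**Proof** Consider one deletion from the current dictionary $S$, where $|S|>N/2$. This set is contained in the archive that passed the eigenvalue test. By interlacing, at most $N/8\le|S|/4$ eigenvalues of $K_S$ exceed $\delta^2/16$. The diagonal entries of $(I+\delta^{-2}K_S)^{-1}$ therefore average at least $\frac34\cdot\frac{16}{17}>\frac23$. By Cramer's rule these entries are the ratios $V(S\setminus\{x\})/V(S)$. So each deletion multiplies $V(S)$ by at least $2/3$.

A phase that ends with a pruning thus multiplies $V(S)$ by at least $(4/3)^{N/2}$. We have $V(S)\ge1$ when the capacity first takes the value $N$. After $h$ prunings at this capacity, $|S|=N/2$ and
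$$(4/3)^{hN/2}\le V(S)\le(1+\delta^{-2})^{N/2}.\qquad∎$$

**Theorem 2** *Run the Buffered Projectron on any sequence of $T$ examples. Let $N_T$ be the final capacity and let $\varepsilon_T$ be the largest value taken by $\lambda$, so that*
$$\varepsilon_T\le\min\big\{\varepsilon,\ 256\,(\eta^2N_T/9)^{1/4}\big\}.$$
*Then for every $g\in\mathcal H$,*
$$M\le D_1+\|g\|\big((1+\varepsilon_T)\sqrt M+\eta M\big).\tag{9}$$
*If $\|g\|<1/\eta$ and $U=(1+\varepsilon_T)\|g\|$, then*
$$M\le\frac{\Big(U+\sqrt{U^2+4(1-\eta\|g\|)D_1}\Big)^2}{4(1-\eta\|g\|)^2}.\tag{10}$$

**Proof** Let $W=\sum y_t\phi_{x_t}$, summed over the mistakes. The definition of the hinge loss gives $M-D_1\le\langle g,W\rangle$. It is therefore enough to prove
$$\|W\|\le(1+\varepsilon_T)\sqrt M+\eta M.\tag{11}$$
Then (9) follows, and solving the quadratic inequality in $\sqrt M$ gives (10). Inequality (11) is trivial for $M\le1$, so let $M\ge2$.

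Index the completed epochs by $j$. Let $N_j,\mu_j,a_j$ be the values in force during epoch $j$, and let $R_j$ be the function discarded at its end. Index by $p$ the completed phases in which $\lambda>0$. These form an initial segment of the phases, because $\delta$ never decreases. Let $\delta_p,\lambda_p$ be their parameters, let $\alpha_p$ be the vector transferred at the end of phase $p$, and let $n_p$ be the number of prunings after that transfer. In the numbered inequalities below, $f$ and $\mu$ denote final values.

*Step 1: the counter.* An epoch that ends with a full buffer contains $N_j$ mistakes on covered instances. An epoch that ends with a full dictionary closes a phase with at least $N_j/2$ mistakes on novel instances. Hence $\sum_jN_j\le2M$.

Each $N_j$ is at most $M$, so the current epoch has capacity at most $\max\{8,2M\}$, and at most $2M$ if some epoch has been completed. In both cases $\mu\le4M$. Since $\mu_j=N_1+\dots+N_j$,
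$$\sum_j\frac1{a_j}=\frac\eta3\sum_j\frac{N_j}{\sqrt{\mu_j}}\le\frac{2\eta}3\sqrt\mu\le\frac{4\eta}3\sqrt M.\tag{12}$$

*Step 2: a potential.* Let $\Psi=\|f\|^2+\lambda\|\alpha\|^2+a\|R\|^2$, which starts at zero. Both kinds of update add exactly $y_t\phi_{x_t}$ to $f$. An update on a covered instance changes $\Psi$ by
$$2y_tF(x_t)+k(x_t,x_t)+\lambda\|c(x_t)\|^2+a\|r(x_t)\|^2.$$
An update on a novel instance changes it by $2y_tF(x_t)+k(x_t,x_t)+\lambda$. On a mistake $y_tF(x_t)\le0$. Moreover $a\delta^2=\eta\sqrt\mu/3\le\frac23\eta\sqrt M$ at all times. So each update increases $\Psi$ by at most $1+\varepsilon_T+\frac23\eta\sqrt M$.

Thanks to rescaling, neither a flush nor a pruning increases $\|f\|$ or $\|\alpha\|$. Flush $j$ therefore decreases $\Psi$ by at least $a_j\|R_j\|^2$. A transfer leaves $f$ unchanged, and transfer $p$ decreases $\Psi$ by $\lambda_p\|\alpha_p\|^2$. The weight $a$ changes only when $R=0$. Changes of $\lambda$ and deletions from $S$ occur only when $\alpha=0$ and $R=0$. Summing over the run,
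$$\|f\|^2+\sum_ja_j\|R_j\|^2+\sum_p\lambda_p\|\alpha_p\|^2\le M\Big(1+\varepsilon_T+\tfrac23\eta\sqrt M\Big).\tag{13}$$

*Step 3: the discarded functions.* Only flushes and prunings change $W-f$. Rescaling projects the modified function onto a ball that contains the unmodified one, so it cannot increase the distance between them. Flush $j$ thus moves $f$ by at most $\|R_j\|$. By Lemma 1, a pruning moves $f$ by at most $\eta\|\beta\|_1/6$.

Only transfers increase $\|\beta\|_1$. The vector $\alpha_p$ has $9\delta_p^2/\eta^2$ coordinates, so transfer $p$ increases $\|\beta\|_1$ by at most $3\delta_p\|\alpha_p\|/\eta$. No pruning follows a transfer with $\lambda=0$. Therefore
$$\|W\|\le\|f\|+\sum_j\|R_j\|+\sum_p\frac{\delta_pn_p}2\|\alpha_p\|.\tag{14}$$

*Step 4: the cost of pruning.* We claim that
$$\sum_p\frac{\delta_p^2n_p^2}{4\lambda_p}\le\varepsilon_T.\tag{15}$$
To each capacity with $\lambda>0$, assign the integer $i$ such that $2^{-i-1}<\delta^2\le2^{-i}$. Since $256\sqrt\delta\le1$, we have $i\ge32$. Doubling the capacity lowers $i$ by one.

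By Lemma 3, the number of phases at index $i$ is at most $1+\log_{4/3}(1+2^{i+1})\le3i$. Each of them has $n_p\le\sum_{i'=32}^i3i'\le3i^2$. Since $\delta_p=\lambda_p^2/2^{16}$, the $p$-th term of (15) equals $\lambda_p\delta_pn_p^2/2^{18}$. The phases at index $i$ share one value of $\lambda$, and together they contribute at most
$$\frac{27\,i^5\,2^{-i/2}}{2^{18}}\,\lambda\le\frac{27}{512}\,\lambda,$$
because $i^52^{-i/2}\le2^9$ for $i\ge32$. The positive values of $\lambda$ form a geometric progression of ratio $2^{1/4}$, so their sum is at most $7\varepsilon_T$. This proves (15).

*Step 5: conclusion.* Apply the Cauchy–Schwarz inequality to (14), with the weights that appear in (13). Using (12), (15) and then the AM–GM inequality,
$$\|W\|\le\sqrt{M\Big(1+\varepsilon_T+\tfrac23\eta\sqrt M\Big)}\,\sqrt{1+\varepsilon_T+\tfrac43\eta\sqrt M}\le\sqrt M\big(1+\varepsilon_T+\eta\sqrt M\big).$$
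This is (11). ∎

With $\varepsilon=0$, inequality (9) is exactly (1), and the support set has size $O((d+1)\log(2/\eta))$. With any fixed $\varepsilon>0$ the logarithm disappears. The terms $D_1$ and $\eta\|g\|M$ are unchanged, and so is the set of admissible competitors. Under the assumptions made for the Projectron, the remaining loss vanishes with $\eta$.

**Corollary 1** *Let $k$ be continuous, let $\mathcal X$ be compact, and take $\varepsilon=1$. Then the support set has size $O(d_\eta(\mathcal X)+1)$, with a universal constant. For $\|g\|<1/\eta$, the number of mistakes is at most $1+o(1)$ times the right side of (2) as $\eta\to0$, uniformly over sequences and competitors.*

**Proof** The bound (10) is at most $(1+\varepsilon_T)^2$ times (2). The proof of Theorem 1 gives $N_T=O(d_\eta(\mathcal X)+1)$, so it suffices to show that $\eta^2d_\eta(\mathcal X)\to0$.

Cover the compact set $\{\phi_x:x\in\mathcal X\}$ by $\mathcal N(\rho)$ balls of radius $\rho$. An $\eta$-shattered set of size $d$ contains $\ell\ge(d-\mathcal N(\rho))/2$ disjoint pairs $(u_i,v_i)$ with $\|\phi_{u_i}-\phi_{v_i}\|\le2\rho$. Orient the pairs in turn, so that each difference has nonpositive inner product with the sum of the earlier ones. Then $\|\sum_i(\phi_{u_i}-\phi_{v_i})\|\le2\rho\sqrt\ell$.

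Labeling each $u_i$ with $+1$ and each $v_i$ with $-1$ gives $2\ell\le2\rho\sqrt\ell/\eta$. Hence
$$d_\eta(\mathcal X)\le\mathcal N(\rho)+2\rho^2/\eta^2.$$
Multiply by $\eta^2$, let $\eta\to0$, and then let $\rho\to0$. ∎

## 4 Predicting with a Single Kernel Expansion

Rule (4) switches between two functions according to whether the instance is covered. The switch can be avoided at an additive cost that does not depend on $T$. Let the algorithm always predict with the sign of
$$\tilde F(x)=f(x)+\lambda\langle\alpha,c(x)\rangle+a\langle R,r(x)\rangle.$$
By (5) and the identity $\langle R,r(x)\rangle=R(x)-\langle R,\Phi_Sc(x)\rangle$, this is a kernel expansion on the support set. On a mistake on a novel instance, insert the instance in $S$ with coefficient $0$. Everything else is as in Figure 1.

**Theorem 3** *This variant satisfies Theorem 1. It also satisfies Theorem 2 with $D_1$ replaced by $D_1+H$, where $H=O(N_T\log(2/\eta))$.*

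**Proof** The proofs of Theorem 1 and Lemma 3 do not involve the predictions or the coefficients, so they are unchanged.

Let $H$ be the number of mistakes on novel instances, and let $W$ be the sum of $y_t\phi_{x_t}$ over the other mistakes. Updates on novel instances now change none of $f$, $W$ and $\Psi$. Updates on covered instances behave as before. So the proof of (11) applies, and $M-H-D_1\le\langle g,W\rangle$.

A phase of capacity $N$ contains at most $N$ insertions. The distinct capacities sum to at most $2N_T$, and $\delta^2\ge8\eta^2/9$. Lemma 3 then gives
$$H\le2N_T\Big(1+\log_{4/3}\big(1+\tfrac9{8\eta^2}\big)\Big).\qquad∎$$

## 5 A Matching Lower Bound

Say that a learner has *support size $B$* if, before each round, it chooses a set $Q$ of at most $B$ past instances and predicts with a rule
$$x\mapsto\operatorname{sign}\big(u(x)+\chi_{S,\delta}(x)v(x)\big),\qquad u,v\in\operatorname{span}\{\phi_{x'}:x'\in Q\},\quad S\subseteq Q,\quad\delta>0.\tag{16}$$
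The choice may be random and may depend on the whole history. Taking $v=0$ covers the Projectron, the budget algorithms of Section 1, and the variant of Section 4. The general form covers (4).

The next theorem extends the orthonormal example of Dekel et al. [2008], up to a constant, to every kernel and domain.

**Theorem 4** *Let $B\ge1$ and $d_\eta(\mathcal X)\ge22B$. For every learner of support size $B$ and every $T$, there are a sequence of $T$ examples and a competitor $g$ with $\|g\|<1/\eta$ and $D_1=0$ such that $\mathbb E M\ge T/(22B)$. If the learner is deterministic, one can force $M=T$.*

**Proof** Fix an $\eta$-shattered set $X$ of size $m=22B$. All instances will be taken from $X$. We count the labelings of $X$ that rules of the form (16) can produce.

Enlarging $Q$ only adds rules, so assume $|Q|=B$. There are at most $(22e)^B$ choices of $Q$, and then $2^B$ choices of $S$. By (3), $\tau(x)$ is nonincreasing in $\delta$. So for fixed $S$ the covered subsets of $X$ are nested, and there are at most $m+1\le23^B$ of them.

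Once these choices are made, $u+\chi_{S,\delta}v$ ranges over a vector space of dimension at most $2B$. The signs of such a space have VC dimension at most $2B$. By Sauer's lemma they produce at most $(em/2B)^{2B}=(11e)^{2B}$ labelings. The total is at most
$$\big(22e\cdot2\cdot23\cdot121e^2\big)^B<(2.5\cdot10^6)^B<2^{22B}.$$

Some labeling of $X$ is therefore produced by no rule. Since $X$ is shattered, some $g$ with $\|g\|<1/\eta$ has zero loss on this labeling. Against a deterministic learner, present on each round a point that its current rule misclassifies. Against a randomized learner, draw the instances independently and uniformly from $X$. Each round is then a mistake with probability at least $1/m$, so some fixed sequence has $\mathbb EM\ge T/m$. ∎

Let $B^*_\eta$ be the least $B\ge1$ for which some learner of support size $B$ has, against each $g$ with $\|g\|<1/\eta$, a finite mistake bound that depends on the sequence only through $D_1$. Theorems 1–4 show that, for every kernel with $k(x,x)\le1$, every domain and every $0<\eta\le1$,
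$$\frac{d_\eta(\mathcal X)}{22}<B^*_\eta\le C'\big(d_\eta(\mathcal X)+1\big),$$
where $C'$ is universal. This holds whether or not randomization is allowed, and whether or not the learner must use a single expansion.

## 6 Examples

The following examples show that a sharper analysis of the Projectron could not give Theorem 1.

**Brownian kernel.** Let $k(x,x')=\min(x,x')$ on $[0,1]$, so that $g(0)=0$ and $\|g\|^2=\int_0^1(g')^2$. Alternating labels on $d$ shattered points force $2d-1\le\int_0^1|g'|<1/\eta$. So for fixed $\varepsilon>0$ the Buffered Projectron stores $O(1/\eta)$ instances.

Now give the Projectron the points $2\eta^2,4\eta^2,\dots$ in increasing order, with labels opposite to its predictions. Each point lies at distance $\sqrt2\,\eta$ from the span of the earlier ones. The Projectron stores all $\lfloor1/(2\eta^2)\rfloor$ of them.

**Sobolev kernels.** Suppose that $\mathcal H$ is the Sobolev space $H^s([0,1]^p)$ with $s>p/2$, up to equivalence of norms. This holds for Matérn kernels. The unit ball has metric entropy $O(\eta^{-p/s})$ at scale $\eta$ in the supremum norm [Birman and Solomyak, 1967]. A shattered set of size $d$ yields $2^d$ functions in that ball at mutual distance at least $2\eta$. Hence $d_\eta=O(\eta^{-p/s})$.

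On a grid of spacing $h$, a smooth bump that equals $1$ at one node and $0$ at the others has norm $O(h^{p/2-s})$. Each node is therefore at distance $\Omega(h^{s-p/2})$ from the span of the others. Choosing $h$ so that this distance exceeds $\eta$, and labeling against the predictions, makes the Projectron store the whole grid. The support sizes for competing with all norms below $1/\eta$ compare as follows.

| Algorithm | Sobolev space $H^s([0,1]^p)$ | Laplace kernel, $s=(p+1)/2$ |
|---|---|---|
| Projectron, worst case | $\Omega(\eta^{-2p/(2s-p)})$ | $\Omega(\eta^{-2p})$ |
| Ahpatron, budget in its guarantee | $\Theta(\eta^{-2})$ | $\Theta(\eta^{-2})$ |
| Buffered Projectron, fixed $\varepsilon>0$ | $O(\eta^{-p/s})$ | $O(\eta^{-2p/(p+1)})$ |

The exponent $p/s$ is strictly smaller than both of the others for every $s>p/2$.

## 7 Discussion

The support size needed for a Projectron-type mistake bound is the fat-shattering dimension at scale $\eta$, up to a universal constant. One deterministic algorithm attains it for every bounded kernel. It adapts to the instances actually observed, needs no compactness, and has a size limit of $132/\eta^2$ that is known before training.

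There are three limitations. The constants in Theorem 1 are large, and we have neither optimized them nor run experiments. As with the Projectron, the working memory is quadratic in the number of stored instances, and here the time is quadratic on every round, including rounds without a mistake. Finally, we obtain the coefficient exactly $1$ on $\sqrt M$ only with an extra logarithm in the support size. Whether (1) itself can be achieved with $O(d_\eta+1)$ instances remains open.

## Appendix

**Proof of Lemma 1** Assume $\beta\ne0$ and let $b=2\|\beta\|_1/N$. Call a coordinate $x$ *free* if $0<|\beta_x|<b$. Consider the vectors $\beta'$ such that:

- $\beta'_x=\beta_x$ on the coordinates that are not free;
- $0\le\operatorname{sign}(\beta_x)\beta'_x\le b$ on the free coordinates;
- $\sum_x\operatorname{sign}(\beta_x)\beta'_x=\|\beta\|_1$;
- $\beta'-\beta$ is orthogonal to $N/8$ leading orthonormal eigenvectors of $K_A$.

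These vectors form a polytope that contains $\beta$, and all of them satisfy $\|\beta'\|_1=\|\beta\|_1$. Take $\beta'$ to be a vertex.

The last two conditions consist of $N/8+1$ equations, so at most $N/8+1$ free coordinates have $0<|\beta'_x|<b$. At most $\|\beta\|_1/b=N/2$ coordinates have $|\beta'_x|\ge b$. So $\beta'$ has at most $5N/8+1\le N$ nonzero entries. Furthermore,
$$\|\beta'-\beta\|^2\le\|\beta'-\beta\|_\infty\|\beta'-\beta\|_1\le2b\|\beta\|_1=4\|\beta\|_1^2/N.$$
The orthogonality condition gives $\|\Phi_A(\beta'-\beta)\|\le(\delta/4)\|\beta'-\beta\|$, and the claim follows. ∎

**Proof of Lemma 2** We use the restricted invertibility theorem of Bourgain and Tzafriri in the form given by Spielman and Srivastava [2012, Theorem 2], with the identity operator and parameter $1/2$. It states that if $v_1,\dots,v_L\in\mathbb R^q$ satisfy $\sum_iv_iv_i^T=I$, then some $\lfloor q/4\rfloor$ of these vectors have a Gram matrix with least eigenvalue at least $q/(4L)$.

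Let $L=|Q|$, and let the columns of $E\in\mathbb R^{L\times q}$ be $q$ leading orthonormal eigenvectors of $K_Q$. Then $K_Q\succeq\sigma_q(K_Q)EE^T$, and the rows of $E$ satisfy the hypothesis above. Since $\lfloor q/4\rfloor\ge d+1$, there is a set $P\subseteq Q$ of size $d+1$ with
$$K_P\succeq\frac{q\,\sigma_q(K_Q)}{4L}\,I.$$

Suppose that $\sigma_q(K_Q)>\eta^2Ln/q$. Then $K_P\succ\eta^2(d+1)I$. For any $y\in\{-1,+1\}^P$, the function $g=\Phi_PK_P^{-1}y$ equals $y$ on $P$ and has $\|g\|^2=y^TK_P^{-1}y<1/\eta^2$. So $P$ is $\eta$-shattered, which contradicts $d_\eta(Q)\le d$. ∎
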